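# Minimax Error of Interpolation and Optimal Design of Experiments for Data with Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation code can often return the gradient of its output along with the output itself, for example through an adjoint solve. A design point in dimension $d$ then yields $d+1$ numbers, at a higher cost. Before generating data, one would like to know how much accuracy the extra $d$ numbers guarantee.

We answer this for stationary Gaussian processes with an unknown spectrum and a bounded mean square gradient, by finding the exact minimax interpolation error on every lattice. On a rectangular grid, gradients remove exactly one quarter of the error, whatever the dimension and the steps. No lattice gains more. For the hexagonal, $E_8$ and Leech lattices, among others, the fraction removed is $d/(2\tau)$, where $\tau$ is the kissing number of the dual lattice. On an arbitrary finite design, gradients lower the error by at most a factor of four, this factor is sharp, and higher derivatives add nothing.

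We extend the grid formula to inexact gradients and to variable fidelity data. Among cubic grids, exact gradients repay their cost precisely when they multiply the price of a run by less than $(4/3)^{d/2}$.

## 1 INTRODUCTION

Gradient observations have long been used in Gaussian process models of computer experiments [12], including models that combine sources of different fidelity [4, 7]. Whoever plans such an experiment must decide whether to spend the budget on gradients or on more function values.

For function values alone there is an exact worst case theory. Golubev and Krymova [5] found the minimax interpolation error on a uniform grid of the line. Zaytsev and Burnaev [15] treated processes on $\mathbb R^d$ with $\mathbb E|\nabla f|^2\le L$. They showed that the minimax error on a rectangular grid with largest step $h$ is $Lh^2/(2\pi^2)$, and used this to divide a budget between two sources. Misspecified models were later studied in [16], and lattices were compared under a known spectrum in [11]. The class in [15] is defined by exactly the condition that makes the gradient observable. We ask what happens when it is observed.

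Existing theory for derivative data is of a different kind. For band-limited signals on the line, derivatives halve the required sampling rate [9]. Petersen and Middleton [13], whose observation model is the closest to ours, studied the reconstruction of a field with a known spectrum from lattice samples of its amplitude and gradient. For noisy regression with derivatives, rates of convergence are known [3, 6]. Recently Seung and Katzfuss [14] identified the gradient components that affect a prediction under a given kernel. We know of no exact minimax error for a stationary process observed with its gradient, even for $d=1$.

Our contributions are as follows.

- **Minimax interpolation error with gradients.** We find it for every lattice and every fixed set of directional derivatives, and construct interpolations that approach it. For grids and several classical lattices the error has a closed form and is attained.
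- **A sharp limit for arbitrary designs.** No finite design gains more than a factor of four from derivatives of any order.
- **Variable fidelity data and choice of design.** We find the value of an inexact gradient and the resulting division of a budget. We also find the best planar lattice, and show that gradients change the best lattice in dimension three.

All proofs are in the appendices.

## 2 Minimax Interpolation Error for Gaussian Process Regression with Gradients

### 2.1 Interpolation Error

Let $f$ be a centred real stationary Gaussian process on $\mathbb R^d$ with spectral density $F$, so that $\mathbb E f(x)f(y)=\int e^{2\pi i\omega\cdot(x-y)}F(\omega)\,d\omega$. Derivatives are taken in mean square. We work with the class

$$\mathcal F(L)=\Big\{F:\ \mathbb E|\nabla f(x)|^2=4\pi^2\int|\omega|^2F(\omega)\,d\omega\le L\Big\}.$$

The design is a full-rank lattice $D$ with fundamental cell $\Omega$ and density $1/|\Omega|$. Its dual is $D^*=\{k: k\cdot y\in\mathbb Z\text{ for all }y\in D\}$, and $\ell$ is the length of a shortest nonzero vector of $D^*$.

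Fix a subspace $V\subseteq\mathbb R^d$ with orthogonal projection $P$. At every $y\in D$ we observe $f(y)$ and $P\nabla f(y)$. An *interpolation* $\tilde f(x)$ is a measurable function of these data, or a mean square limit of such functions, chosen without knowledge of $F$. Its error is

$$\sigma^2(\tilde f,F)=\frac1{|\Omega|}\int_\Omega\mathbb E\big[\tilde f(x)-f(x)\big]^2dx .$$

Our upper bounds use a special family. Let $\hat K$ be an even, real, bounded Borel function with compact support, and let $K$ be its inverse Fourier transform. Let $Z:D^*\to V$ be odd and finitely supported. Put

$$\tilde f(x)=|\Omega|\sum_{y\in D}K(x-y)\big[f(y)+\zeta(x)\cdot\nabla f(y)\big],\qquad \zeta(x)=\frac1{2\pi}\sum_{k\in D^*}Z(k)\sin(2\pi k\cdot x).\tag{1}$$

The series is summed in mean square with factors $e^{-\varepsilon|y|^2}$, $\varepsilon\to0$. The bracket is a Taylor polynomial in which the displacement $x-y$ has been replaced by a periodic function of $x$.

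**Lemma 1.** *The interpolation (1) has error $\int F(\omega)e(\omega)\,d\omega$, where*

$$e(\omega)=\sum_{j\in D^*}\big(\delta_{j0}-\hat K(\omega+j)-\omega\cdot z(\omega+j)\big)^2,\qquad z(\xi)=\sum_{k\in D^*}Z(k)\hat K(\xi-k).$$

### 2.2 Minimax Interpolation Error

Define

$$R_V(D)=\inf_{\tilde f}\ \sup_{F\in\mathcal F(L)}\sigma^2(\tilde f,F),$$

where the infimum is over all interpolations, linear or not. We write $R_0$ when $V=\{0\}$ and $R_1$ when $V=\mathbb R^d$.

For $Z$ as above, let

$$M_Z=\sum_kZ(k)Z(k)^{\mathsf T},\qquad U(Z)=\sup_{k\in D^*\setminus\{0\}}\frac{2-2k\cdot Z(k)+k^{\mathsf T}M_Zk}{|k|^2}.\tag{2}$$

A *weight* is a nonzero, nonnegative, even, finitely supported function $\nu$ on $D^*\setminus\{0\}$. With $A^+$ denoting the pseudoinverse of $A$, let

$$C_\nu=\sum_k\nu_k\,kk^{\mathsf T},\qquad B(\nu)=2\sum_k\nu_k-\sum_k\nu_k^2\,k^{\mathsf T}(PC_\nu P)^+k .$$

**Theorem 1.** *For every lattice $D$ and every subspace $V$,*

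$$R_V(D)=\frac{L}{4\pi^2}\inf_ZU(Z)=\frac{L}{4\pi^2}\sup_\nu\frac{B(\nu)}{\operatorname{tr}C_\nu}.$$

*For each $Z$ there is a kernel $K$ for which (1) has error at most $LU(Z)/(4\pi^2)$ throughout $\mathcal F(L)$.*

Both expressions involve only frequencies in $D^*$, the aliases of zero. The main point of the proof is that no other coset of $D^*$ is harder. To evaluate the error, it suffices to exhibit one $Z$ and one $\nu$ that agree.

For $V=\{0\}$ the theorem gives our baseline $R_0(D)=L/(2\pi^2\ell^2)$, which on a rectangular grid is the formula of [15].

**Corollary 1.** *On a rectangular grid with steps $h_1,\dots,h_d$ and $h=\max_ih_i$,*

$$R_1=\frac{3Lh^2}{8\pi^2}=\frac34R_0 .$$

*This error is attained by (1) with $\zeta_i(x)=\frac{h_i}{2\pi}\sin\frac{2\pi x_i}{h_i}$ and a suitable kernel. For $d=1$ a minimax interpolation is*

$$\tilde f(x)=\sum_{n\in\mathbb Z}\left(\frac{\sin\pi(x/h-n)}{\pi(x/h-n)}\right)^2\Big[f(nh)+\frac h{2\pi}\sin\Big(\frac{2\pi x}h\Big)f'(nh)\Big].$$

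For the anisotropic class $\mathbb E\sum_i\lambda_i^2(\partial_if)^2\le L$ of [15], a change of scale replaces $h$ by $\max_ih_i/|\lambda_i|$.

The least favourable spectra in [15] lie near the frequencies $\pm1/(2h)$, which gradients resolve completely. Ours lie near $0$ and $\pm1/h$. They contain the wave $1-\cos(2\pi x/h)$, which vanishes on the grid together with its derivative.

**Corollary 2.** *Let $S$ be the set of vectors of length $\ell$ in $D^*$, and let $\tau=|S|$ be the kissing number. Then*

$$\max\Big\{\frac34,\ 1-\frac d{2\tau}\Big\}\le\frac{R_1(D)}{R_0(D)}<1 .$$

*Suppose that $\sum_{k\in S}kk^{\mathsf T}$ is a multiple of the identity, and that all longer vectors of $D^*$ satisfy $|k|^2\ge\ell^2\tau/(\tau-d)$. Then*

$$\frac{R_1(D)}{R_0(D)}=1-\frac d{2\tau}.$$

Both conditions hold for the following lattices.

| Dual lattice | $d$ | $\tau$ | Fraction of the error removed |
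|---|---|---|---|
| $\mathbb Z^d$ | $d$ | $2d$ | $1/4$ |
| hexagonal | 2 | 6 | $1/6$ |
| face-centred cubic | 3 | 12 | $1/8$ |
| $E_8$ | 8 | 240 | $1/60$ |
| Leech | 24 | 196560 | $1/16380$ |

When only some directional derivatives are affordable, their directions matter.

**Corollary 3.** *On $h\mathbb Z^d$,*

$$\min_{\dim V=q}R_V=\Big(1-\frac q{4d}\Big)R_0 ,$$

*and the minimum is attained whenever $P$ has a constant diagonal. If $V$ is orthogonal to a coordinate axis, then $R_V=R_0$.*

Thus one derivative along the main diagonal lowers the minimax error, while $d-1$ partial derivatives leave it unchanged.

### 2.3 Arbitrary Designs

Let $X\subset\mathbb R^d$ be finite and nonempty. We now average the squared error over a compactly supported probability measure $\mu$. Let $R_s(X,\mu)$ be the minimax error when all derivatives of order at most $s$ are observed on $X$. For $s\ge2$ we keep only compactly supported $F\in\mathcal F(L)$, so that these derivatives exist.

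**Theorem 2.** *For all $X$, $\mu$ and $s\ge1$,*

$$R_s(X,\mu)=R_1(X,\mu)\ge\tfrac14R_0(X,\mu).$$

*The constant $1/4$ is the best possible in every dimension.*

## 3 Minimax Interpolation Error for a Variable Fidelity Model

### 3.1 Low Fidelity Gradients

A computed gradient is often less accurate than the computed value. Suppose that we observe $f$ and $\nabla f+\eta$. Here $\eta$ is a centred stationary Gaussian vector field, independent of $f$, with an unknown spectral density and $\mathbb E|\eta(x)|^2\le N$. The worst case is now taken over both spectra.

**Theorem 3.** *On a rectangular grid with largest step $h$, the minimax error is*

$$\frac{Lh^2}{2\pi^2}\Big(1-\frac{r^2}4\Big),\qquad r^2=\frac L{L+N}.$$

When both variance bounds hold with equality, $r$ is the correlation between the true and the reported gradient.

### 3.2 Two Data Sources

As in [15], let the high fidelity function be $u=\rho f+g$. The constant $\rho$ is known, and $f$ and $g$ are independent with spectral densities in $\mathcal F(L_f)$ and $\mathcal F(L_g)$. We observe $u$ on $h\mathbb Z^d$ and $f$ on $(h/m)\mathbb Z^d$, where $m$ is a positive integer. Consider three scenarios.

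| Gradients observed | $\kappa_f$ | $\kappa_g$ |
|---|---|---|
| none | $1$ | $1$ |
| $\nabla f+\eta$ on the fine grid | $1-r^2/4$ | $1$ |
| $\nabla f$ and $\nabla u$ on their grids | $3/4$ | $3/4$ |

The first is that of [15]. In the second, $\eta$ is independent of $(f,g)$ and $r^2=L_f/(L_f+N)$. It describes an adjoint solver combined with a physical experiment.

**Theorem 4.** *In each scenario, the minimax error of interpolating $u$ is*

$$\frac{h^2}{2\pi^2}\Big(\kappa_f\frac{\rho^2L_f}{m^2}+\kappa_gL_g\Big).$$

## 4 Optimal Design of Experiments

### 4.1 Optimal Ratio of Sample Sizes

Let one run of the low and the high fidelity source cost $c_f$ and $c_u$, including any gradients. The densities $n_f=(m/h)^d$ and $n_u=h^{-d}$ must satisfy the budget constraint $c_fn_f+c_un_u=\Lambda$.

Put $A_f=\kappa_f\rho^2L_f$ and $A_g=\kappa_gL_g$. The error in Theorem 4 is the convex function $(A_fn_f^{-2/d}+A_gn_u^{-2/d})/(2\pi^2)$. Treating $m$ as a real number, as in [15], a Lagrange multiplier gives

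$$\frac{n_f}{n_u}=\Big(\frac{A_fc_u}{A_gc_f}\Big)^{\frac d{d+2}},\qquad R_{\min}=\frac{\Lambda^{-2/d}}{2\pi^2}\Big[(A_f^dc_f^2)^{\frac1{d+2}}+(A_g^dc_u^2)^{\frac1{d+2}}\Big]^{\frac{d+2}d}.$$

This value is exact when the optimal $m$ is an integer, and is a lower bound otherwise.

The factor $\kappa$ and the cost $c$ of a source enter $R_{\min}$ only through $\kappa^{d/2}c$. Hence exact gradients lower it precisely when they multiply the cost of a run by less than $(4/3)^{d/2}$. For a single source this follows from Corollary 1 with no rounding. Gradients that double the cost pay off for $d\ge5$, and gradients that multiply it by $d+1$ pay off for $d\ge22$.

### 4.2 Comparison of Minimax Interpolation Errors for Different Lattices

Without gradients, the best lattice of a given density maximizes $\ell$, so it is the dual of a densest lattice packing. With gradients this rule can fail.

**Theorem 5.**

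1. *Among planar lattices of density one, $R_1$ is minimized only by the hexagonal lattice, for which $4\pi^2R_1/L=5\sqrt3/6$.*
2. *For $d=3$ and density one, the body-centred cubic design minimizes $R_0$ among lattices but does not minimize $R_1$. Its value of $4\pi^2R_1/L$ is $\frac74\,2^{-1/3}=1.3889\ldots$, while that of the face-centred cubic design is $\frac{79}{72}\,2^{1/3}=1.3824\ldots$*
3. *For every lattice $D$ there is a lattice $D'$, at most $d(d+2)$ times as dense, with $R_0(D')\le R_1(D)$.*

By the last statement, the exponential threshold in Section 4.1 comes from the restriction to grids. If any lattice may be used, a run with a gradient is worth at most $d(d+2)$ runs without one.

## 5 Conclusions

We have found the minimax error of interpolation from values and gradients on every lattice. Gradients remove at most a quarter of the error, and exactly a quarter on rectangular grids. On general finite designs they remove at most three quarters.

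These are worst case statements for a class with one derivative, and smoother classes can gain much more. For $d\ge2$ our kernel is given at each frequency by a finite convex program, and we have no closed form for it. We have not found the best lattice for $d\ge3$, or the minimax error when only the high fidelity source supplies gradients.

## A PROOFS FOR SUBSECTION 2.1

We use the spectral isometry into $L^2(F)$. It sends $f(x)$ to $e^{2\pi i\omega\cdot x}$ and $v\cdot\nabla f(x)$ to $2\pi i(v\cdot\omega)e^{2\pi i\omega\cdot x}$. We call the image of a random variable its *symbol*.

**Proof of Lemma 1.** The function

$$A_x(\omega)=\sum_{j\in D^*}\hat K(\omega+j)e^{2\pi i(\omega+j)\cdot x}$$

is bounded and $D^*$-periodic, with Fourier series $|\Omega|\sum_{y\in D}K(x-y)e^{2\pi i\omega\cdot y}$. The Gauss means of this series are uniformly bounded and converge to $A_x$ almost everywhere. They therefore converge in $L^2((1+|\omega|^2)F)$, so (1) is well defined.

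Since $Z$ is odd, $2\pi i\zeta(x)=\sum_kZ(k)e^{2\pi ik\cdot x}$. The symbol of $\tilde f(x)$ is thus

$$A_x(\omega)\big(1+2\pi i\omega\cdot\zeta(x)\big)=\sum_j\big(\hat K(\omega+j)+\omega\cdot z(\omega+j)\big)e^{2\pi i(\omega+j)\cdot x}.$$

Subtract this from $e^{2\pi i\omega\cdot x}$ and apply Parseval's identity in $x\in\Omega$. ∎

## B PROOFS FOR SUBSECTION 2.2

We need a standard form of the minimax theorem.

**Lemma 2.** *Let $(\phi_\alpha)$ be continuous convex functions on a nonempty closed convex subset of a Hilbert space. Suppose that the maximum of some finite subfamily has bounded sublevel sets. If every finite convex combination of the $\phi_\alpha$ has infimum at most zero, then there is a point at which all $\phi_\alpha\le0$.*

*Proof.* For a finite subfamily the coefficients range over a compact simplex, so Sion's minimax theorem gives $\inf\max_\alpha\phi_\alpha\le0$. Hence the closed convex sets $\{\phi_\alpha\le\varepsilon\}$, $\varepsilon>0$, have the finite intersection property. Some finite intersection is bounded, and so weakly compact. Therefore all these sets have a common point. ∎

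The next lemma is the main step. Comparing two independent copies of a random vector is the device behind Blichfeldt's packing inequality [1] and the usual proof of Kirszbraun's theorem [10]. Here the oddness of $Z$ lets the gradient term be expressed through the same two copies.

**Lemma 3.** *For each $Z$ there is a kernel as in Section 2.1 such that, for all $\omega$,*

$$e(\omega)\le U(Z)|\omega|^2,\qquad\sum_{j\in D^*}z(\omega+j)z(\omega+j)^{\mathsf T}\preceq M_Z .$$

*Proof.* Put $W=U(Z)I-M_Z$. By (2),

$$k^{\mathsf T}Wk\ge2-2k\cdot Z(k),\qquad k\in D^*\setminus\{0\}.\tag{3}$$

*Step 1: $W$ is positive definite.* By (3), $k^{\mathsf T}Wk\ge2$ for all but finitely many $k$. Passing to multiples of $k$ shows that $k^{\mathsf T}Wk>0$ for every nonzero $k\in D^*$. Hence $W\succeq0$ and $\inf_{k\ne0}k^{\mathsf T}Wk>0$. If $W$ were singular, each symmetric convex set $\{x:x^{\mathsf T}Wx<\varepsilon\}$ would have infinite volume. By Minkowski's theorem it would contain a nonzero point of $D^*$, a contradiction.

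*Step 2: the error on one coset.* Fix $\theta\in\mathbb R^d$ and write $\xi_k=\theta+k$. Suppose that $\hat K(\xi_k)=p_k$, where $p$ is a finitely supported probability vector on $D^*$. Then $z(\xi_j)$ equals

$$z_j=\sum_np_nZ(j-n).$$

Oddness of $Z$ gives $\sum_jp_jz_j=0$, and Jensen's inequality gives $\sum_jz_jz_j^{\mathsf T}\preceq M_Z$. Expanding the square in Lemma 1, with $\delta_k$ the unit mass at $k$, we get

$$e(\xi_k)=\|\delta_k-p\|_2^2-2\xi_k\cdot z_k+\sum_j(\xi_k\cdot z_j)^2\le U(Z)|\xi_k|^2+\phi_k(p),$$

where

$$\phi_k(p)=\|\delta_k-p\|_2^2-2\xi_k\cdot z_k-\xi_k^{\mathsf T}W\xi_k .$$

Each $\phi_k$ is strictly convex, because $z_k$ is linear in $p$. We need a $p$ with all $\phi_k(p)\le0$.

*Step 3: the inequality holds on average.* Let $\xi$ and $\xi'$ be independent, each equal to $\xi_k$ with probability $p_k$. Put $\Delta=\xi-\xi'\in D^*$. Then

$$\sum_kp_k\|\delta_k-p\|_2^2=1-\|p\|_2^2=\mathbb P(\Delta\ne0).$$

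Exchanging $\xi$ and $\xi'$ and using oddness,

$$2\sum_kp_k\,\xi_k\cdot z_k=2\,\mathbb E\,\xi\cdot Z(\Delta)=\mathbb E\,\Delta\cdot Z(\Delta).$$

By (3), $\mathbb P(\Delta\ne0)-\mathbb E\,\Delta\cdot Z(\Delta)\le\frac12\mathbb E\,\Delta^{\mathsf T}W\Delta$. Therefore

$$\sum_kp_k\phi_k(p)\le\tfrac12\mathbb E\,\Delta^{\mathsf T}W\Delta-\mathbb E\,\xi^{\mathsf T}W\xi=-(\mathbb E\xi)^{\mathsf T}W(\mathbb E\xi)\le0.\tag{4}$$

*Step 4: choice of the kernel.* For every $p$ we have $\phi_k(p)\le2+2|\xi_k|\max|Z|-\xi_k^{\mathsf T}W\xi_k$. By Step 1 there is a $t$, independent of $\theta$ and $p$, such that $\phi_k(p)\le0$ whenever $|\xi_k|>t$. Enlarge $t$ so that the finite set $S_\theta=\{k:|\xi_k|\le t\}$ is nonempty for every $\theta$.

Apply Lemma 2 to the functions $\phi_k$, $k\in S_\theta$, on the simplex of probability vectors on $S_\theta$. By (4), the convex combination with coefficients $p$ is nonpositive at the point $p$. Hence the unique minimizer $p(\theta)$ of $\max_{k\in S_\theta}\phi_k$ makes all $\phi_k$ nonpositive.

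Set $\hat K(\theta+k)=p_k(\theta)$. The minimization depends only on the coset of $\theta$, and is preserved by $(\theta,k)\mapsto(-\theta,-k)$. By uniqueness, $\hat K$ is well defined and even. It takes values in $[0,1]$ and vanishes outside the ball of radius $t$. It is Borel, since $p(\theta)$ is continuous on each of the countably many Borel sets on which $S_\theta$ is constant. ∎

**Lemma 4.** *For every weight $\nu$,*

$$\sup_{F\in\mathcal F(L)}\inf_{\tilde f}\sigma^2(\tilde f,F)\ge\frac L{4\pi^2}\,\frac{B(\nu)}{\operatorname{tr}C_\nu}.$$

*Proof.* Write $|\nu|=\sum_k\nu_k$, and let $\chi_\varepsilon$ be the uniform probability density on the ball $|\omega|\le\varepsilon$. For $T>0$ take

$$F(\omega)=c\Big[T\chi_\varepsilon(\omega)+\sum_k\nu_k\chi_\varepsilon(\omega-k)\Big],\qquad c=\frac{L}{4\pi^2\big(\operatorname{tr}C_\nu+\varepsilon^2(T+|\nu|)\big)} .$$

Then $F\in\mathcal F(L)$. For a Gaussian process, the best predictor is the projection onto the closed linear span of the data. It is therefore enough to bound the error of finite linear combinations of the data.

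Such a combination has symbol $\alpha(\omega)+2\pi i\omega\cdot\beta(\omega)$, where $\alpha$ and $\beta$ are $D^*$-periodic and $\beta$ takes values in $V+iV$. Its squared error at $x$ has expectation

$$c\int\chi_\varepsilon(\theta)\Big[T|1-a|^2+\sum_k\nu_k\big|e^{2\pi ik\cdot x}-a-b\cdot k\big|^2\Big]d\theta,\tag{5}$$

where $a=e^{-2\pi i\theta\cdot x}\big(\alpha(\theta)+2\pi i\theta\cdot\beta(\theta)\big)$ and $b=2\pi ie^{-2\pi i\theta\cdot x}\beta(\theta)$.

Put $t_k=2\pi k\cdot x$. Since $\nu$ is even, the parts of the residual that are even and odd in $k$ contribute separately to the bracket. Minimizing over $a$ gives

$$T|1-a|^2+\sum_k\nu_k|\cos t_k-a|^2\ge\sum_k\nu_k(1-\cos t_k)^2-\frac{4|\nu|^2}T.\tag{6}$$

Minimizing over $b\in V+iV$ gives

$$\sum_k\nu_k|i\sin t_k-b\cdot k|^2\ge\sum_k\nu_k\sin^2t_k-w^{\mathsf T}(PC_\nu P)^+w,\tag{7}$$

where $w=\sum_k\nu_kk\sin t_k=-i\sum_k\nu_kke^{it_k}$.

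Now average over $x\in\Omega$. The mean of $(1-\cos t_k)^2+\sin^2t_k$ is $2$. By Parseval's identity, the mean of $w^{\mathsf T}(PC_\nu P)^+w$ is $\sum_k\nu_k^2k^{\mathsf T}(PC_\nu P)^+k$. So every interpolation has error at least $c\big(B(\nu)-4|\nu|^2/T\big)$. Let $\varepsilon\to0$ and then $T\to\infty$. ∎

**Proof of Theorem 1.** Let $E=\sup_\nu B(\nu)/\operatorname{tr}C_\nu$, which is at most $2/\ell^2$. Lemmas 1, 3 and 4 give the statement about (1) and

$$E\le\frac{4\pi^2}LR_V(D)\le\inf_ZU(Z).$$

It remains to show that $\inf_ZU(Z)\le E$.

On the Hilbert space of odd square summable maps $Z:D^*\to V$, define for $k\ne0$

$$\psi_k(Z)=2-2k\cdot Z(k)+k^{\mathsf T}M_Zk-E|k|^2=1+\sum_j\big(\delta_{jk}-k\cdot Z(j)\big)^2-E|k|^2 .$$

These functions are continuous and convex. Their maximum over a basis of $D^*$ has bounded sublevel sets. Since $\psi_{-k}=\psi_k$, every finite convex combination has the form

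$$\sum_k\nu_k\psi_k(Z)=2|\nu|+\sum_{j\neq0}\big[Z(j)^{\mathsf T}C_\nu Z(j)-2\nu_j\,j\cdot Z(j)\big]-E\operatorname{tr}C_\nu$$

for a weight $\nu$. At $Z(j)=\nu_j(PC_\nu P)^+j$ this equals $B(\nu)-E\operatorname{tr}C_\nu\le0$. Lemma 2 therefore gives a $Z^*$ with all $\psi_k(Z^*)\le0$.

Dividing $\psi_{nk}(Z^*)\le0$ by $n^2$ and letting $n\to\infty$ gives $k^{\mathsf T}M_{Z^*}k\le E|k|^2$. Let $Z^t$ equal $Z^*$ for $|k|\le t$ and zero elsewhere. Then $M_{Z^t}\preceq M_{Z^*}$. The quotient in (2) for $Z^t$ is thus at most $E$ when $|k|\le t$, and at most $E+2/t^2$ otherwise. Let $t\to\infty$. ∎

For the corollaries, note that the indicator of a finite symmetric set $S\subset D^*\setminus\{0\}$ satisfies

$$B(\mathbf 1_S)=2|S|-\dim P(\operatorname{span}S).\tag{8}$$

Indeed, $\sum_{k\in S}k^{\mathsf T}(PC_\nu P)^+k=\operatorname{rank}(PC_\nu P)$ for $\nu=\mathbf 1_S$.

**Proof of Corollary 1.** Let $e_1,\dots,e_d$ be the coordinate vectors, and assume $h_1=h$. The set $S=\{\pm e_1/h\}$ gives $B/\operatorname{tr}C=3h^2/2$.

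For the upper bound, take $0\le\gamma\le1$. Let $Z_\gamma(\pm e_i/h_i)=\pm\gamma h_ie_i/2$, with $Z_\gamma=0$ elsewhere. Then $M_{Z_\gamma}=\frac12\gamma^2\operatorname{diag}(h_i^2)$. At $\pm e_i/h_i$ the quotient in (2) is $h_i^2(2-\gamma+\gamma^2/2)$. Every other nonzero $k$ has $|k|^2\ge2/h^2$, so its quotient is at most $h^2(1+\gamma^2/2)$. Hence

$$U(Z_\gamma)=h^2\big(2-\gamma+\tfrac12\gamma^2\big),\qquad M_{Z_\gamma}\preceq\tfrac12\gamma^2h^2I.\tag{9}$$

Take $\gamma=1$.

For the explicit formula, let $d=h=1$, so that $W=1$, and let $\hat K(\omega)=(1-|\omega|)_+$. Its values on each coset form a probability vector. By symmetry it suffices to check $\phi_k\le0$ for $\xi_k\ge0$. Let $0\le a\le1$.

- If $\xi_k=a$, then $\phi_k=2a^2-a^2-a^2=0$.
- If $\xi_k=1+a$, then $\phi_k=1+(1-a)^2+a^2-(1-a^2)-(1+a)^2=2a^2-4a\le0$.
- If $\xi_k\ge2$, then $z_k=0$ and $\phi_k\le2-4<0$. ∎

**Proof of Corollary 2.** The lower bound follows from (8), since $\dim\operatorname{span}S\le\min\{d,\tau/2\}$ and $\operatorname{tr}C_{\mathbf 1_S}=\tau\ell^2$.

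Let $Z(k)=tk/\ell^2$ on $S$ and $Z=0$ elsewhere. Let $\ell_2>\ell$ be the next length in $D^*$. The quotient in (2) is $(2-2t)/\ell^2+O(t^2)$ on $S$, and at most $2/\ell_2^2+O(t^2)$ elsewhere, uniformly in $k$. A small $t>0$ gives $R_1<R_0$.

Under the two additional conditions, take $t=d/\tau$. Then $M_Z=(t/\ell^2)I$ and $2/\ell_2^2\le(2-2t)/\ell^2$. So $U(Z)=(2-t)/\ell^2$, which matches the lower bound.

The lattices in the table have automorphism groups that act irreducibly, which gives the first condition. Their ratios $\ell_2^2/\ell^2$ are at least $2,3,2,2,3/2$ respectively, which gives the second. These data and the kissing numbers are in [2, Ch. 4]. ∎

**Proof of Corollary 3.** Let $h=1$. By (8), the set $\{\pm e_1,\dots,\pm e_d\}$ gives $B/\operatorname{tr}C=2-q/(2d)$. If $Pe_i=0$, the set $\{\pm e_i\}$ gives $2$.

Now let $Z(\pm e_i)=\pm Pe_i/2$, with $Z=0$ elsewhere. Then $M_Z=P/2$. The quotient in (2) is $2-P_{ii}/2$ at $\pm e_i$ and at most $3/2$ elsewhere. If all $P_{ii}=q/d$, the bounds agree. Such a projection exists by Horn's theorem [8]: any vector majorized by a given spectrum is the diagonal of a real symmetric matrix with that spectrum. ∎

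## C PROOFS FOR SUBSECTION 2.3

**Proof of Theorem 2.** We first show that a linear interpolation attains $R_s$. Note that $R_s$ is finite, since predicting by $f(y)$ for a fixed $y\in X$ has error at most $L\int|x-y|^2d\mu(x)$.

A linear interpolation has one real coefficient in $L^2(\mu)$ for each observation. Its error is continuous and convex in these coefficients, and affine in $F$. If $F$ is positive on a ball, the covariance matrix of the data is nonsingular, so the error has bounded sublevel sets. For each $F$ the best predictor is linear and has error at most $R_s$. Lemma 2, applied to the errors minus $R_s$, gives one linear interpolation with error at most $R_s$ for all $F$.

Write its symbol as $A_0(\omega)+\dots+A_s(\omega)\in L^2(\mu)$, where $A_j$ collects the derivatives of order $j$. Let $e_\omega(x)=e^{2\pi i\omega\cdot x}$ and $c^2=4\pi^2R_s/L$. Concentrating $F$ near $\pm\omega$ shows that

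$$\Big\|e_\omega-\sum_{j=0}^sA_j(\omega)\Big\|_{L^2(\mu)}\le c|\omega|\quad\text{for all }\omega.\tag{10}$$

Conversely, (10) bounds the error by $Lc^2/(4\pi^2)$.

Fix $\omega$. By Dirichlet's approximation theorem there are integers $t_n\to\infty$ with $e^{2\pi it_n\omega\cdot y}\to e^{2\pi i\omega\cdot y}$ for all $y\in X$. Then $t_n^{-j}A_j(t_n\omega)\to A_j(\omega)$ for each $j$.

Apply (10) at $t_n\omega$ and divide by $t_n^s$. If $s\ge2$, the limit gives $A_s(\omega)=0$ for every $\omega$. Repeating the argument removes all $A_j$ with $j\ge2$. Hence $R_1\le R_s$, and the reverse inequality is immediate.

Dividing by $t_n$ now gives $\|A_1(\omega)\|\le c|\omega|$. So $\|e_\omega-A_0(\omega)\|\le2c|\omega|$, and $R_0\le4R_1$.

For sharpness, let $X=\{0\}$. Let $\mu$ have density $\gamma x^{-3}$ on the segment $1\le x\le e^T$ of the first axis, where $\gamma$ normalizes the mass. For $s=0$, letting $\omega\to0$ in (10) forces $A_0=1$ and then

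$$R_0\ge L\int x^2d\mu=L\gamma T .$$

Next consider the interpolation $f(0)+\frac x2\partial_1f(0)$. With $t=2\pi\omega_1x$, its error symbol has squared modulus

$$\big|e^{it}-1-\tfrac{it}2\big|^2=t^2\big(\tfrac14+\psi(t)\big),\qquad\psi(t)=\frac{2-2\cos t-t\sin t}{t^2}.$$

The even function $\psi$ is $O(t^2)$ at zero and $O(1/|t|)$ at infinity. Thus $J=\int_0^\infty|\psi(t)|\,dt/t$ is finite. Integrating against $\mu$ gives $R_1\le L\gamma(T/4+J)$. Therefore $R_1/R_0\to1/4$ as $T\to\infty$. ∎

## D PROOFS FOR SECTION 3

**Proof of Theorem 3.** Use (1) with $Z_\gamma$ from (9) and the kernel of Lemma 3. Let $G$ be the matrix spectral density of $\eta$. As in Lemma 1, the noise adds to the error the term

$$\frac1{4\pi^2}\int\sum_jz(\omega+j)^{\mathsf T}G(\omega)z(\omega+j)\,d\omega\le\frac1{4\pi^2}\int\operatorname{tr}\big(G(\omega)M_{Z_\gamma}\big)d\omega\le\frac{N\gamma^2h^2}{8\pi^2}.$$

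The total error is at most $\frac{h^2}{4\pi^2}\big[2L-L\gamma+\frac12(L+N)\gamma^2\big]$. At $\gamma=r^2$ this is the stated value.

For the lower bound, assume $h_1=h$ and repeat the proof of Lemma 4 with $\nu$ the indicator of $\{\pm e_1/h\}$. Let $\eta=\eta_1e_1$, where $\eta_1$ has spectral density $N\chi_\varepsilon$. This adds $\int\chi_\varepsilon(\theta)N|b_1|^2/(4\pi^2)\,d\theta$ to (5).

Write $2c=L'h^2/(4\pi^2)$, so that $L'\to L$ as $\varepsilon\to0$. With $v=b_1/h$ and $t=2\pi x_1/h$, the odd part and the noise together contribute

$$\frac{h^2}{4\pi^2}\big[L'|i\sin t-v|^2+N|v|^2\big]\ge\frac{h^2}{4\pi^2}\,\frac{L'N}{L'+N}\sin^2t .$$

The bound (6) is unchanged. Average over $x$, and let $\varepsilon\to0$ and then $T\to\infty$. We obtain $\frac{Lh^2}{4\pi^2}\big[\frac32+\frac12(1-r^2)\big]$, as required. ∎

**Proof of Theorem 4.** The grids are nested, so $g=u-\rho f$ is known on the coarse grid. In the third scenario $\nabla g$ is known there as well. In every scenario the data are therefore equivalent to two independent samples, one for $f$ and one for $g$.

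Let $\tilde f$ and $\tilde g$ be the linear minimax interpolations for these samples. Their errors are centred and independent, so $\rho\tilde f+\tilde g$ gives the upper bound.

For fixed spectra, the conditional variance of $u(x)$ is $\rho^2$ times that of $f(x)$ plus that of $g(x)$. The former is periodic with respect to the fine grid, so its averages over fine and coarse cells agree. Lemma 4 and the proof of Theorem 3 bound these averaged conditional variances from below for particular spectra. Choosing those spectra for the two samples gives the matching lower bound. ∎

## E PROOFS FOR SECTION 4

**Proof of Theorem 5.** Throughout, $E=4\pi^2R_1(D)/L$. The density of $D$ equals the covolume of $D^*$.

*Part 1.* A reduced basis $k_1,k_2$ of $D^*$, with suitable signs, and $k_3=-k_1-k_2$ have pairwise nonpositive inner products. Put $\nu_1=-k_2\cdot k_3$, and define $\nu_2,\nu_3$ cyclically. Let $s_1,s_2,s_3$ be the elementary symmetric functions of the $\nu_i$. Then $|k_1|^2=\nu_2+\nu_3$, and so on. The Gram determinant of the basis is $s_2$, so $s_2=1$.

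Applying $\sum_i\nu_ik_ik_i^{\mathsf T}$ to $k_1$ and $k_2$ shows that it equals $s_2I=I$. Give both $\pm k_i$ the weight $\nu_i$. Then $C_\nu=2I$ and

$$B(\nu)=4s_1-\sum_i\nu_i^2|k_i|^2=4s_1-(s_1s_2-3s_3)=3(s_1+s_3).$$

Hence $E\ge\frac34(s_1+s_3)$.

We have $s_1\ge\sqrt3$, with equality only when the $\nu_i$ are equal, that is, for the hexagonal lattice. If $s_1\ge2$, then $E\ge3/2>5\sqrt3/6$. Otherwise Schur's inequality $s_1^3+9s_3\ge4s_1s_2$ gives

$$E\ge\frac{13s_1-s_1^3}{12}.$$

The right side is strictly increasing on $[\sqrt3,2]$ and equals $5\sqrt3/6$ at $\sqrt3$. The hexagonal lattice has $\ell^2=2/\sqrt3$ and attains this value by Corollary 2.

*Part 2.* The two lattices are dual to each other. By Gauss's theorem, the face-centred cubic lattice gives the densest lattice packing in $\mathbb R^3$ (see [2]). So the body-centred design minimizes $R_0$. It has $\ell^2=2^{1/3}$, and Corollary 2 gives $E=\frac74\,2^{-1/3}$.

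For the face-centred design, scale $D^*$ to be the set of integer vectors whose coordinates all have the same parity. It has covolume $4$. It contains eight vectors with $|k|^2=3$ and six with $|k|^2=4$, and $\sum kk^{\mathsf T}=8I$ over each of these two shells. All other nonzero vectors have $|k|^2\ge8$.

Give the two shells the weights $5$ and $1$. Then $C_\nu=48I$ and $B(\nu)=92-13=79$, so $E\ge79/144$.

For $Z(k)=\nu_kk/48$ we have $M_Z=\frac{13}{144}I$. The quantity $(2-2k\cdot Z(k))/|k|^2$ equals $11/24$ on both shells and is at most $1/4$ elsewhere. Hence $U(Z)=79/144$. Rescaling to covolume one multiplies $E$ by $4^{2/3}$.

*Part 3.* Let $S$ be the set of nonzero $k\in D^*$ with $|k|^2<\frac d{d+2}\cdot\frac2E$, and let $n=|S|$. We first find a sublattice of $D^*$ of small index that avoids $S$. If $n=0$, take $D^*$ itself. Otherwise Theorem 1 and (8) give

$$2n-d\le B(\mathbf 1_S)\le E\sum_{k\in S}|k|^2<\frac{2dn}{d+2},$$

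so $n<d(d+2)/4$.

By Bertrand's postulate there is a prime $q$ with $n/2<q\le n$. Corollary 2 gives $E\ge3/(2\ell^2)$, so the vectors of $S$ are shorter than $2\ell$ and none lies in $qD^*$. A uniformly random homomorphism $D^*\to\mathbb Z/q\mathbb Z$ therefore vanishes on a given pair $\pm k\in S$ with probability $1/q$. There are fewer than $q$ pairs, so some homomorphism vanishes on none. Its kernel has index $q$ and avoids $S$.

Dilate the chosen sublattice by $\sqrt{1+2/d}$, and let $D'$ be the dual of the result. All nonzero vectors of $(D')^*$ have squared length at least $2/E$, so $R_0(D')\le LE/(4\pi^2)=R_1(D)$. The density has grown by a factor of at most

$$(1+2/d)^{d/2}\max\{1,\ d(d+2)/4\}\le d(d+2).\qquad∎$$
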